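# Gradient Descent Reaches Arbitrarily Small Risk in $\gamma^{-12/7-o(1)}$ Steps for Logistic Regression via Scheduled and Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps gradient descent (GD) needs before its risk can be made arbitrarily small on linearly separable data with margin $\gamma$. Zhang, Wu and Bartlett showed that adaptive stepsizes with a base stepsize $\eta$ give the averaged iterate a risk of at most $\exp(-\gamma^2\eta t/8)$ after a burn-in of order $\gamma^{-2}$. We obtain the same risk bound, for all sufficiently large $\eta$, after a burn-in of $\gamma^{-12/7-o(1)}$ whenever the sample size is at most quasi-polynomial in $1/\gamma$. The bound holds at the last iterate, in every dimension, for both the exponential and the logistic loss. The algorithm is still GD, with no momentum, line search or rescaling. The gain comes from a predetermined initial schedule that aligns the gradient with the maximum margin direction. We also show that a constant base stepsize needs $\Omega(\gamma^{-2})$ steps on eight points in the plane.

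## 1. Introduction

We consider *gradient descent*,

$$\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}:=\mathbf w_t-\eta_t\nabla\mathcal L(\mathbf w_t),\qquad t\ge0,\tag{GD}$$

and ask how much can be gained through the choice of the scalars $\eta_t>0$ alone.

The textbook choice keeps $\eta_t$ small enough for every step to lower the risk $\mathcal L$. Larger steps can be provably faster, both in smooth convex optimization (Altschuler & Parrilo, 2023) and in logistic regression (Wu et al., 2024). For separable data with margin $\gamma$, Zhang et al. (2025a) found that the number of steps need not depend on the target risk at all. With large adaptive stepsizes, any risk is attainable after a *burn-in* of $\mathcal O(\gamma^{-2})$ steps.

The burn-in is therefore the entire cost of the method. It is optimal when the sample size $n$ is exponential in $\gamma^{-2}$ (Zhang et al., 2025b). For smaller samples, we know of no earlier guarantee for GD that reaches arbitrarily small risk in $o(\gamma^{-2})$ steps.

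**Our results.** We give such a guarantee. With the labels absorbed into the features, the risk is

$$\mathcal L(\mathbf w):=\frac1n\sum_{i=1}^n\ell(\mathbf x_i^\top\mathbf w),\qquad \ell\in\{\ell_{\exp},\ell_{\log}\},$$

where $\ell_{\exp}(z):=e^{-z}$ and $\ell_{\log}(z):=\ln(1+e^{-z})$.

**Assumption 1.1** (Linear separability). Every $\|\mathbf x_i\|\le1$, and some unit vector $\mathbf w^*$ satisfies $\mathbf x_i^\top\mathbf w^*\ge\gamma>0$ for all $i$.

**A shorter burn-in.** For $\ln n\le\gamma^{-o(1)}$, we reduce the burn-in to $\gamma^{-12/7-o(1)}$ and keep the subsequent rate $\exp(-\gamma^2\eta t/8)$. The improvement remains polynomial for $n\le\exp(\gamma^{-c})$, where $c<1/2$ for the exponential loss and $c<1/5$ for the logistic loss.

**Gradient alignment.** Finding a separator early does not by itself shorten the burn-in, because GD cannot rescale its iterate. It can only take a long step along its gradient. We therefore first bring the *normalized gradient* within $\mathcal O(\delta)$ of the maximum margin vector, in about $\delta^{-3/2}$ steps. After one long step, about $\delta^2/\gamma^4$ further steps remove the remaining error, however long that step was. The two costs balance at $\delta\approx\gamma^{8/7}$.

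**A lower bound.** A constant base stepsize needs $\Omega(\gamma^{-2})$ steps even for $n=8$. The improvement thus cannot come from a better analysis of the earlier method.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $D\mathbf g$ for the Jacobian of $\mathbf g$. The averaged iterate is $\overline{\mathbf w}_t:=\frac1t\sum_{k<t}\mathbf w_k$. Let $\mathbf v$ be the point of least norm in the convex hull of the data, and let $\gamma_*:=\|\mathbf v\|$. Then $\gamma\le\gamma_*\le1$ and $\mathbf x_i^\top\mathbf v\ge\gamma_*^2$ for all $i$. The letter $C$ denotes a universal constant.

## 2. Logistic Regression

**Adaptive stepsizes.** A step with *base stepsize* $h_t$ uses

$$\eta_t:=\frac{h_t}{\frac1n\sum_i|\ell'(\mathbf x_i^\top\mathbf w_t)|}.\tag{1}$$

Equivalently,

$$\mathbf w_{t+1}=\mathbf w_t+h_t\,\mathbf g(\mathbf w_t),\qquad \mathbf g(\mathbf w):=\sum_iq_i(\mathbf w)\mathbf x_i,\qquad q_i(\mathbf w):=\frac{|\ell'(\mathbf x_i^\top\mathbf w)|}{\sum_k|\ell'(\mathbf x_k^\top\mathbf w)|}.\tag{2}$$

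For the exponential loss, (1) is $h_t/\mathcal L(\mathbf w_t)$, the rule used by Zhang et al. (2025a). For the logistic loss it is the normalization of Tyurin (2025). Remark 3.2 explains why we depart from the rule of Zhang et al. in that case.

**Prior analyses.** The result we improve is the following.

**Proposition 2.1** (Zhang et al., 2025a, Theorem 2.2). *Under Assumption 1.1, let $\ell=\ell_{\exp}$ and $h_t\equiv\eta>0$. Then $\mathcal L(\overline{\mathbf w}_t)\le\exp(-\gamma^2\eta t/8)$ for all $t\ge\sqrt2/\gamma^2$.*

**An improved burn-in.** We place a *prefix* and one long step in front of this method. A prefix is a finite list of steps fixed before the run. For the exponential loss, each entry specifies a base stepsize $h_t$. For the logistic loss, the first entries specify $\eta_t$ directly and the rest specify $h_t$. Define

$$T_*:=\begin{cases}(\ln n)^{4/7}\gamma^{-12/7}&\ell=\ell_{\exp},\\ (\ln n)^{4/7}\gamma^{-12/7}+(\ln n)^{5/2}\gamma^{-3/2}&\ell=\ell_{\log},\end{cases}\qquad \kappa:=2+\ln\frac{16}{\gamma^2}.$$

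**Theorem 2.2** (An improved burn-in). *Let $0<\gamma<1$ and $3\le n\le\exp(\gamma^{-2})$. There are a prefix of length $t_1$ and a number*

$$t_0\le\exp\big(C\ln^{3/4}(e/\gamma)\big)\,T_*,$$

*both depending only on $\ell$, $n$ and $\gamma$, with the following property. Run* (GD) *with the prefix, followed by the base stepsizes*

$$h_{t_1}:=\kappa\eta/\gamma^2,\qquad h_t:=\eta\quad(t>t_1).$$

*Then for every dataset of size $n$ satisfying Assumption 1.1, every $\eta\ge C\gamma^{-4}$ and every $t\ge t_0$,*

$$\mathcal L(\mathbf w_t)\le\exp\Big(-\frac18\gamma^2\eta t\Big).$$

*For the exponential loss, the same bound also holds for $\mathcal L(\overline{\mathbf w}_t)$.*

Neither the prefix nor $t_0$ depends on $\eta$. Hence $\mathcal L(\mathbf w_t)\to0$ as $\eta\to\infty$ at every fixed $t\ge t_0$, uniformly over datasets and dimensions. The schedule needs only a lower bound $\gamma$ on the margin.

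Some restriction on $n$ is unavoidable. Zhang et al. (2025b) show that first-order batch methods need $\Omega(\min\{\ln n,\gamma^{-2}\})$ steps to find a separator.

The prefix enters the proof only through the next lemma, which is proved in Section 4.

**Lemma 2.3** (Gradient alignment). *In the setting of Theorem 2.2, let $\delta:=(\gamma^4\ln n)^{2/7}$. There is a prefix of length $t_1\le\exp(C\ln^{3/4}(e/\gamma))\,T_*$ such that, on every dataset satisfying Assumption 1.1,*

$$\|\mathbf g(\mathbf w_{t_1})-\mathbf v\|\le2\delta,\qquad\|\mathbf w_{t_1}\|\le C\gamma^{-4}.$$

*For the exponential loss, the norm bound also holds for all earlier iterates.*

*Proof of Theorem 2.2.* Choose the constant in the theorem so that $\eta$ exceeds both $2\ln(2n)$ and the norm bound of Lemma 2.3. Let $R:=\kappa\eta/\gamma^2$ and $D:=1+2\kappa\delta/\gamma^2$. After the long step,

$$\|\mathbf w_{t_1+1}-R\mathbf v\|\le\|\mathbf w_{t_1}\|+2R\delta\le\eta D.\tag{3}$$

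Set $t_0:=4(t_1+1+D^2)$. This has the claimed size, because $\delta^2/\gamma^4=(\ln n)^{4/7}\gamma^{-12/7}$.

Let $m(\mathbf w):=\min_i\mathbf x_i^\top\mathbf w$ and $m^+:=\max\{m,0\}$. Both losses satisfy

$$\mathcal L(\mathbf w)\le e^{-m(\mathbf w)},\qquad q_i(\mathbf w)\le2\exp\big(m^+(\mathbf w)-\mathbf x_i^\top\mathbf w\big).$$

Take logarithms in the second inequality and average with weights $q_i$. Since the entropy of $q$ is at most $\ln n$, we get $\mathbf g(\mathbf w)^\top\mathbf w\le m^+(\mathbf w)+\ln(2n)$. Also $\|\mathbf g(\mathbf w)\|\le1$, and $\mathbf g(\mathbf w)^\top\mathbf u\ge m(\mathbf u)$ for every $\mathbf u$. So for $k>t_1$,

$$\|\mathbf w_{k+1}-\mathbf u\|^2\le\|\mathbf w_k-\mathbf u\|^2+2\eta\big(m^+(\mathbf w_k)-m(\mathbf u)+\eta\big).\tag{4}$$

Fix an integer $M\ge D^2$ and take $\mathbf u:=(R+\eta M/2)\mathbf v$. Then $m(\mathbf u)\ge\kappa\eta+\gamma_*^2\eta M/2$. By (3), $\|\mathbf w_{t_1+1}-\mathbf u\|^2\le2\eta^2D^2+\gamma_*^2\eta^2M^2/2$. Summing (4) gives

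$$\frac1M\sum_{k=t_1+1}^{t_1+M}m^+(\mathbf w_k)\ge(\kappa-2)\eta+\frac14\gamma^2\eta M.\tag{5}$$

We pass to the last iterate by the suffix-averaging argument of Shamir & Zhang (2013). Let $t\ge t_0$ and $M:=t-t_1$. For $t_1<j\le t$, let $\bar m_j$ be the mean of $m^+(\mathbf w_j),\dots,m^+(\mathbf w_t)$.

Summing (4) from $j$ to $t$ with $\mathbf u=\mathbf w_j$ gives $m(\mathbf w_j)\le\bar m_j+\eta$. Since $\bar m_j\ge0$, also $m^+(\mathbf w_j)\le\bar m_j+\eta$. Thus $\bar m_{j+1}\ge\bar m_j-\eta/(t-j)$ for $j<t$, and

$$m^+(\mathbf w_t)\ge\bar m_{t_1+1}-\eta(1+\ln M)\ge\frac3{16}\gamma^2\eta M\ge\frac18\gamma^2\eta t.$$

Here we used (5), the inequality $1+\ln M\le\ln(16/\gamma^2)+\gamma^2M/16$, and $M\ge3t/4$. The right side is positive, so it also bounds $m(\mathbf w_t)$ from below. This proves the first claim.

For the exponential loss, $q_i(\mathbf w)\le\exp(m(\mathbf w)-\mathbf x_i^\top\mathbf w)$, so (4) and (5) hold with $m$ in place of $m^+$. Take $M:=t-t_1-1\ge3t/4$. The function $m$ is concave, and $m(\mathbf w_k)\ge-\eta$ for $k\le t_1$. Therefore

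$$t\,m(\overline{\mathbf w}_t)\ge-(t_1+1)\eta+(\kappa-2)\eta M+\frac14\gamma^2\eta M^2\ge\frac18\gamma^2\eta t^2.\qquad\square$$

## 3. Lower Bounds

**A lower bound for constant base stepsizes.** The burn-in in Proposition 2.1 has the right order for that method, even on very small datasets.

**Theorem 3.1** (A lower bound for constant base stepsizes). *Let $s:=\sqrt{1-\gamma^2}$, $\mathbf x_1=\dots=\mathbf x_7=(\gamma,s)$ and $\mathbf x_8=(\gamma,-s)$. For either loss, run* (2) *with $h_t\equiv\eta$. If $2\le t\le s^2/(7\gamma^2)$, then $\mathcal L(\mathbf w_t)$ and $\mathcal L(\overline{\mathbf w}_t)$ tend to infinity as $\eta\to\infty$. In particular, both are bounded away from zero over $\eta>0$.*

*Proof.* We claim that $\mathbf w_k/\eta\to(\gamma k,s\theta_k)$ for $1\le k\le t$, where $\theta_k=3/4$ for odd $k$ and $\theta_k=-1/4$ for even $k$. This is exact for $k=1$.

Since $\gamma^2k\le s^2/7$, the limit for odd $k$ has negative margin on $\mathbf x_8$ and positive margin on $\mathbf x_1$. Hence $\mathbf g(\mathbf w_k)\to\mathbf x_8$. For even $k$ the signs are reversed, and $\mathbf g(\mathbf w_k)\to\mathbf x_1$. The claim follows by induction.

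With $\theta_0:=0$, the mean of $\theta_0,\dots,\theta_{t-1}$ is at least $1/6$. So the limit of $\overline{\mathbf w}_t/\eta$ also has a negative margin, and both risks diverge. The last assertion holds because the risks are positive and continuous in $\eta\ge0$. $\square$

**Remark 3.2** (The logistic normalization). Zhang et al. (2025a) also state Proposition 2.1 for the logistic loss, with $\eta_t=\eta/(1-e^{-\mathcal L(\mathbf w_t)})$ and burn-in $2\sqrt2/\gamma^2$. That statement fails on an example of the kind used by Tyurin (2025).

Take $\gamma=1/2$, 99 copies of $(\gamma,s)$, and one point $\mathbf x'=(\gamma,-s)$. Let $\bar{\mathbf x}$ be the mean of the data, so that $\mathbf w_1=\eta\bar{\mathbf x}$. For $1\le k\le12$, the vector $\bar{\mathbf x}+(k-1)\mathbf x'/100$ has margin $-0.485+(k-1)/100<0$ on $\mathbf x'$ and positive margin on the other points. By induction, as $\eta\to\infty$, this vector is the limit of $\mathbf w_k/\eta$, while $\eta_k/\eta\to1$ and $\nabla\mathcal L(\mathbf w_k)\to-\mathbf x'/100$. Thus $\mathcal L(\overline{\mathbf w}_{12})\to\infty$, although $12>2\sqrt2/\gamma^2$.

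## 4. Aligning the Gradient

This section constructs the prefix. For a large universal integer $J_0$, let

$$J:=\max\{J_0,\lceil30\ln(1/\gamma)\rceil\},\quad\Lambda:=e^{J^{3/4}},\quad\mu:=e^{-5J},\quad\varrho:=\frac1{100\Lambda},\quad b:=\ln n+10J.$$

We use without comment inequalities that hold for all large $J$. In particular, $b\le11J\ln n$, $\gamma^{8/7}\le\delta\le1$, and both $b/\gamma$ and $8b/\delta^2$ are at most $e^{J/4}$.

**Blocks of stepsizes.** The prefix consists of blocks that reach a total stepsize $A$ in about $\sqrt A$ steps and tolerate small relative changes of the Hessian.

**Lemma 4.1** (Stable blocks). *For every $A\in(0,4^J]$ there are $a\in(0,A]$ and positive numbers $h_0,\dots,h_{B-1}$, with sum $A$ and $B\le\Lambda(1+\sqrt A)$, such that the following holds in every dimension. Let $0\prec H\preceq I$. Let $H_t$ be matrices, not necessarily symmetric, with $\|H^{-1/2}H_tH^{-1/2}-I\|\le1/\Lambda$. If $\mathbf g_{t+1}=(I-h_tH_t)\mathbf g_t$ and $N:=(\mathbf g_0^\top\min\{I,aH\}\,\mathbf g_0)^{1/2}$, then*

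$$\|\mathbf g_B\|^2\le\|\mathbf g_0\|^2-\frac{N^2}2,\qquad\|\mathbf g_B-\mathbf g_0\|\le\Lambda N,\qquad\sum_{t<B}h_t\|\mathbf g_t-\mathbf g_0\|\le\Lambda AN.$$

The minimum is taken eigenvalue by eigenvalue. We call this sequence the *$A$-block*. The proof is in Appendix A.

**A potential.** For a differentiable convex function $F$, with $\mathbf G:=-\nabla F$, and a comparator $\mathbf u$, define

$$Q(\mathbf w,S):=2S\big(F(\mathbf w)-F(\mathbf u)\big)+S^2\|\mathbf G(\mathbf w)\|^2+\|\mathbf w-\mathbf u\|^2.$$

This is a standard Lyapunov function of gradient flow at time $S$. The next lemma shows that one block barely increases it. The Hessian must be stable only in a thin tube, which may be long in a drift direction $\mathbf d$.

**Lemma 4.2** (One block). *Let $1\le S\le e^J$, $0<\beta\le1/(64\Lambda^2)$ and $A:=\beta S$. Let $\mathbf g$ be any continuously differentiable vector field, let $0\prec H\preceq I$, and set*

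$$\mathcal T:=\{\mathbf w+s\mathbf d+\mathbf e:\ 0\le s\le A,\ \|\mathbf e\|\le\varrho\}.$$

*Suppose that:*

A. *$\|\mathbf g\|\le1$ and $\|\mathbf g-\mathbf G\|\le\mu$ on $\mathcal T$.*

B. *$\|H^{-1/2}(\mu I-D\mathbf g)H^{-1/2}-I\|\le1/(2\Lambda)$ on $\mathcal T$.*

C. *$A\big(\|\mathbf g(\mathbf w)-\mathbf d\|+\sqrt{A\,\mathbf d^\top H\mathbf d}\big)\le4\Lambda^{-3}$.*

*Starting from $\mathbf w$, apply the steps $\mathbf z\mapsto\mathbf z+h_t\mathbf g(\mathbf z)$ of the $A$-block. Then all iterates lie in $\mathcal T$, and the final one, $\mathbf w'$, satisfies*

$$Q(\mathbf w',S+A)\le Q(\mathbf w,S)+32\Lambda^2\beta^2\|\mathbf w-\mathbf u-S\mathbf G(\mathbf w)\|^2+e^{-J}.$$

The proof is in Appendix B. We first use this lemma to bring the logistic loss into its exponential tail.

**Lemma 4.3** (Logistic warm-up). *Let $\ell=\ell_{\log}$. There is a list of at most $\Lambda^5(\ln n)^{5/2}\gamma^{-3/2}$ stepsizes $\eta_t$, depending only on $n$ and $\gamma$, after which the GD iterate satisfies*

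$$\sum_ie^{-\mathbf x_i^\top\mathbf w}\le e^{-9J},\qquad\|\mathbf w\|\le3b/\gamma_*.$$

*Proof.* Set $U:=b/\gamma$, $\beta:=1/(\Lambda^3U)$, $S:=8U^2$ and $A:=\beta S\le U$. For each $\tau=1,1+\beta,(1+\beta)^2,\dots$ below $e^b$, run the $A$-block with stepsizes $\eta_t=(\tau/S)h_t$. There are at most $3b/\beta$ blocks, hence at most $6\Lambda^4bU^{3/2}$ steps. This is within the claimed bound.

Let $\mathbf u:=b\mathbf v/\gamma_*^2$, so that $b\le\|\mathbf u\|\le U$ and $\mathcal L(\mathbf u)\le e^{-b}$. Define

$$V(\mathbf w,\tau):=2\tau\big(\mathcal L(\mathbf w)-\mathcal L(\mathbf u)\big)+\tau^2\|\nabla\mathcal L(\mathbf w)\|^2+\|\mathbf w-\mathbf u\|^2.$$

Initially $V(\mathbf 0,1)\le2\|\mathbf u\|^2$. We show by induction that $V\le3\|\mathbf u\|^2$ at every block boundary. Since $\tau\le2e^b$ there, this bound implies

$$2\tau\mathcal L(\mathbf w)+\tau^2\|\nabla\mathcal L(\mathbf w)\|^2+\|\mathbf w-\mathbf u\|^2\le4\|\mathbf u\|^2.\tag{6}$$

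Apply Lemma 4.2 with $F:=(\tau/S)\mathcal L$, the vector field $\mathbf G$, $\mathbf d:=\mathbf 0$ and $H:=\nabla^2F(\mathbf w)+\mu I$. By (6), $F(\mathbf w)\le1/4$ and $\|\mathbf G(\mathbf w)\|\le1/(4U)$. The latter gives condition C.

The logistic loss satisfies $\ell''\le|\ell'|\le\ell$ and $|\ell'''|\le\ell''$. Thus $H\preceq I$, and on $\mathcal T$ both $F$ and $\nabla^2F$ stay within factors $e^{\pm\varrho}$ of their values at $\mathbf w$. Together with $\|\mathbf G\|\le F$, this gives conditions A and B.

Now $Q(\mathbf w,S)=V(\mathbf w,\tau)$ and $Q(\mathbf w',S+A)=V(\mathbf w',(1+\beta)\tau)$. By (6), $\|\mathbf w-\mathbf u-S\mathbf G(\mathbf w)\|^2\le8\|\mathbf u\|^2$. The total increase of $V$ is therefore at most

$$\frac{3b}\beta\big(256\Lambda^2\beta^2\|\mathbf u\|^2+e^{-J}\big)\le\frac{768}\Lambda\|\mathbf u\|^2+1\le\|\mathbf u\|^2.$$

This closes the induction.

At the end $\tau\ge e^b$, so (6) gives $\|\mathbf w\|\le3\|\mathbf u\|$ and $n\mathcal L(\mathbf w)\le2U^2e^{-10J}\le e^{-9J}/2$. All margins are then positive, and $e^{-z}\le2\ell_{\log}(z)$ for $z\ge0$. $\square$

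*Proof of Lemma 2.3.* For the logistic loss, start with the warm-up and call its output $\mathbf u$. For the exponential loss, let $\mathbf u:=\mathbf 0$.

*Step 1: the schedule.* Set

$$\bar S:=8b/\delta^2,\qquad U:=8b/\delta=\sqrt{8b\bar S},\qquad\beta:=1/(\Lambda^3U).$$

For each $S=1,1+\beta,(1+\beta)^2,\dots$ below $\bar S$, use the $\beta S$-block as base stepsizes in (2). Since $U\le\bar S$, the number of steps is at most

$$\sum_S\Lambda\big(1+\sqrt{\beta S}\big)\le\frac{\Lambda J}\beta+5\Lambda\sqrt{\frac{\bar S}\beta}\le(J+5)\Lambda^4\cdot8b\,\delta^{-3/2}\le\Lambda^5(\ln n)^{4/7}\gamma^{-12/7}.$$

The base stepsizes sum to at most $2\bar S$. All iterates of this stage therefore have norm at most $3b/\gamma+2\bar S\le C\gamma^{-4}$.

*Step 2: the invariant.* Let $F(\mathbf z):=\ln\sum_ie^{-\mathbf x_i^\top\mathbf z}$ and $p_i(\mathbf z):=e^{-\mathbf x_i^\top\mathbf z-F(\mathbf z)}$. Then $\mathbf G$ and $\nabla^2F$ are the mean and covariance of the data under $p$.

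Since $\mathbf v$ lies in the convex hull, $F(\mathbf z)\ge-\mathbf v^\top\mathbf z$. For both losses, $F(\mathbf u)+\mathbf v^\top\mathbf u\le3b$. Hence

$$F(\mathbf z)-F(\mathbf u)\ge-\mathbf v^\top(\mathbf z-\mathbf u)-3b.\tag{7}$$

We prove by induction that $Q(\mathbf w,S)\le2S$ at every block boundary. It holds initially, as $Q(\mathbf u,1)\le1$.

Put $\xi_i:=\mathbf v^\top(\mathbf x_i-\mathbf v)\ge0$, so that $\|\mathbf G\|^2-\|\mathbf v\|^2=\|\mathbf G-\mathbf v\|^2+2\sum_ip_i\xi_i$. The invariant implies $F(\mathbf w)\le F(\mathbf u)+1$. Inserting (7) into it and completing the square also gives

$$S^2\Big(\|\mathbf G(\mathbf w)-\mathbf v\|^2+2\sum_ip_i(\mathbf w)\xi_i\Big)+\|\mathbf w-\mathbf u-S\mathbf v\|^2\le8bS.\tag{8}$$

At the start of a block, the right side is at most $U^2$. We now check the hypotheses of Lemma 4.2 for the field $\mathbf g$ in (2), with $\mathbf d:=\mathbf v$.

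*Step 3: the Hessian along the tube.* Let $\mathcal I:=\{i:S\xi_i\le3U\}$. Note that $\|\mathbf x_i-\mathbf v\|^2\le1-\gamma_*^2$. For $\mathbf z\in\mathcal T$, (7) and (8) give

$$p_i(\mathbf z)\le p_i(\mathbf u)\,e^{3b-(\mathbf x_i-\mathbf v)^\top(\mathbf z-\mathbf u)}\le p_i(\mathbf u)\,e^{3b+U+1-S\xi_i}.$$

Since $U\ge8b$, the indices outside $\mathcal I$ have total weight at most $e^{-U}\le e^{-8J}$. Let $\Sigma(\mathbf z)$ be the covariance under $p(\mathbf z)$ conditioned on $\mathcal I$. Conditioning moves $p$ by at most $2e^{-8J}$ in $\ell_1$-norm, so

$$\|\nabla^2F(\mathbf z)-\Sigma(\mathbf z)\|\le6e^{-8J}.\tag{9}$$

For $\mathbf z=\mathbf w+s\mathbf v+\mathbf e\in\mathcal T$ and $i\in\mathcal I$,

$$|\mathbf x_i^\top(\mathbf z-\mathbf w)-s\gamma_*^2|\le s\xi_i+\varrho\le3\beta U+\varrho\le2\varrho.$$

The common shift $s\gamma_*^2$ cancels on normalization. The conditional weights at $\mathbf z$ and $\mathbf w$ thus agree within factors $e^{\pm4\varrho}$. A covariance with weights $\pi_i$ equals $\frac12\sum_{i,k}\pi_i\pi_k(\mathbf x_i-\mathbf x_k)(\mathbf x_i-\mathbf x_k)^\top$. So $H:=\Sigma(\mathbf w)+\mu I$ satisfies

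$$e^{-8\varrho}H\preceq\Sigma(\mathbf z)+\mu I\preceq e^{8\varrho}H,\qquad\mu I\preceq H\preceq(1-\gamma_*^2+\mu)I\preceq I.\tag{10}$$

*Step 4: the three conditions.* For the exponential loss, $\mathbf g=\mathbf G$. For the logistic loss, let $\sigma_i:=1/(1+e^{-\mathbf x_i^\top\mathbf z})$. Then

$$q_i=\frac{p_i\sigma_i}{\sum_kp_k\sigma_k},\qquad-D\mathbf g=\sum_iq_i\sigma_i(\mathbf x_i-\mathbf g)\mathbf x_i^\top.$$

The function $F$ is 1-Lipschitz and decreases along $\mathbf v$. Thus $F\le F(\mathbf u)+2\le-8J$ on $\mathcal T$, and $\sigma_i\in[1-e^{-8J},1]$. It follows that

$$\|\mathbf g-\mathbf G\|\le\|q-p\|_1\le2e^{-8J},\qquad\|D\mathbf g+\nabla^2F\|\le8e^{-8J}.$$

So condition A holds for both losses. With (9) and (10), the norm in condition B is at most $e^{8\varrho}-1+14e^{-8J}/\mu\le1/(2\Lambda)$.

For condition C, note that $\mathbf v^\top\Sigma(\mathbf w)\mathbf v$ is the conditional variance of $\xi_i$, and that the conditional weights are at most $2p_i(\mathbf w)$. By (8),

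$$\mathbf v^\top\Sigma(\mathbf w)\mathbf v\le\frac{3U}S\cdot2\sum_ip_i(\mathbf w)\xi_i\le\frac{3U^3}{S^3}.$$

Hence $A\,\mathbf v^\top H\mathbf v\le3\beta U^3/S^2+A\mu\le U^2/S^2$. Also $\|\mathbf g(\mathbf w)-\mathbf v\|\le U/S+\mu\le2U/S$. The left side of condition C is therefore at most $3\beta U=3\Lambda^{-3}$.

*Step 5: closing the induction.* By (8), $\|\mathbf w-\mathbf u-S\mathbf G(\mathbf w)\|^2\le16bS$. Lemma 4.2 bounds the increase of $Q$ by

$$512\Lambda^2\beta^2bS+e^{-J}=\frac{512\,b}{\Lambda U}A+e^{-J}\le2A,$$

where we used $A\ge\beta\ge e^{-J}$. The invariant is preserved.

At the end $S\ge\bar S$, so (8) gives $\|\mathbf G(\mathbf w)-\mathbf v\|\le\delta$. The final point lies in the last tube, so $\|\mathbf g(\mathbf w)-\mathbf v\|\le\delta+\mu\le2\delta$. $\square$

## 5. Related Works

**Large stepsizes in logistic regression.** The closest works are Zhang et al. (2025a;b) and Tyurin (2025), whose step bounds are of order $\gamma^{-2}$. With a large constant stepsize, arbitrarily small risk is reached in $\mathcal O(n/\gamma+\gamma^{-2})$ steps in the plane (Crawshaw & Liu, 2026) and in $\mathcal O(n/\gamma^2)$ steps in general (Musat & Boumal, 2026). Our final stage is a perceptron-type argument (Novikoff, 1962), with a comparator modelled on those of Wu et al. (2024) and Zhang et al. (2025a).

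The convergence of the normalized gradient to $\mathbf v$ under small stepsizes comes from the dual analysis of Ji & Telgarsky (2021). Their rate gives accuracy $\delta$ in about $\delta^{-2}$ steps. Balancing that against $\delta^2/\gamma^4$ would only recover $\gamma^{-2}$.

**Stepsize schedules.** Chebyshev stepsizes for quadratics go back to Young (1953). The tree ordering in Appendix A is due to Lebedev & Finogenov (1971), and Agarwal et al. (2021) analyzed its stability under additive noise. Liu et al. (2026) use such blocks in nonconvex optimization. For general smooth convex functions, silver stepsizes (Altschuler & Parrilo, 2023) give the optimal exponent among predetermined schedules (Ye & Liu, 2026; Jeong & Hong, 2026). Potentials of the form $Q$ are used to concatenate schedules by Zhang & Jiang (2024). The multiplicative stability of logistic Hessians was developed by Bach (2010).

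**Methods beyond GD.** Other algorithms find separators faster. Momentum needs $\widetilde{\mathcal O}(\gamma^{-1})$ steps (Ji et al., 2021), and general matrix–vector methods need $\widetilde{\mathcal O}(\gamma^{-2/3})$ queries (Karmarkar et al., 2026). Rescaling their outputs gives arbitrarily small risk. We do not improve these bounds. Theorem 2.2, like Proposition 2.1, concerns the iterates of (GD).

## 6. Conclusion

Unless the sample is very large, the $\gamma^{-2}$ burn-in is not intrinsic to GD. A predetermined prefix and one long step reduce it to $\gamma^{-12/7-o(1)}$, with the same subsequent rate at the last iterate. The gain is asymptotic: the constants are large and the analysis assumes exact arithmetic. We have not proved a matching lower bound for arbitrary schedules, so the optimality of the exponent $12/7$ remains open.

## A. Omitted Proof for Lemma 4.1 in Section 4

Set

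$$L:=\lceil J^{1/3}\rceil,\quad K:=2^L,\quad r:=32J,\quad\Gamma:=(4K^2)^{2L},\quad\theta:=e^{-4J},\quad a_i:=4^i.$$

The *polynomial* of a sequence of steps is $\prod_t(1-h_t\lambda)$. Throughout, $\lambda\in[0,1]$.

**Chebyshev cycles.** The Chebyshev polynomials satisfy

$$T_{2k}-\cos\psi=2\big(T_k-\cos(\psi/2)\big)\big(T_k-\cos(\pi-\psi/2)\big).$$

Starting from $T_K-\cos(\pi/2)$, this identity defines a binary tree of depth $L$ whose angles all lie in $[\pi/(2K),\pi)$. Given $\alpha>0$, assign the step $2\alpha/(1-\cos\psi)\ge\alpha$ to the leaf with angle $\psi$. The leaves, listed from left to right, form the *$\alpha$-cycle*. Its polynomial is $T_K(1-2\alpha\lambda)$, so its steps sum to $2K^2\alpha$.

The steps below a node have polynomial $(T_k(1-2\alpha\lambda)-\cos\psi)/(1-\cos\psi)$. For $\lambda\le1/\alpha$, its modulus is at most $1/\sin^2(\psi/2)\le4K^2$. A stretch of consecutive steps in repeated cycles splits into complete cycles and at most $2L$ nodes. Its polynomial is therefore bounded by $\Gamma$ for $\lambda\le1/\alpha$.

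**The construction.** Let $\Pi_i$ be empty for $i<0$. For $0\le i\le J$, write $j:=i-L-2$, and let $c_1,\dots,c_{rK}$ be $r$ copies of the $a_{j+1}$-cycle. Each cycle sums to $a_i/2$, so $\sum_kc_k=16Ja_i$. Define

$$\Pi_i:=\Pi_{i-1},\ (\Pi_j,c_1,\Pi_j),\ \dots,\ (\Pi_j,c_{rK},\Pi_j),\ \Pi_j.$$

Every step of $\Pi_i$ is at most $a_i$.

Let $X_i:=0$ for $i<0$ and $X_i:=X_{i-1}+32r(K+X_j)$ otherwise. Since $2^j=2^i/(4K)$, induction shows that $\Pi_i$ has length at most $X_i2^i$ and sum at most $X_ia_i$. The sequence $X_i$ is nondecreasing, so $K+X_i\le(1+32r(J+1))(K+X_j)$. Hence

$$X_i\le\Lambda_0:=K\big(1+32r(J+1)\big)^{J/L+1}.$$

Both $\ln\Lambda_0$ and $\ln\Gamma$ are $\mathcal O(J^{2/3}\ln J)$. For large $J_0$ we thus have

$$16JK^2\Gamma^2\Lambda_0\le\Lambda,\qquad(1+4^J)\Gamma\theta\le1.\tag{11}$$

**Polynomial bounds.** Let $P_i$ be the polynomial of $\Pi_i$. The part of $\Pi_i$ after $\Pi_{i-1}$ is a list of copies of $\Pi_j$ and single steps $c_k$. A *run* is a consecutive sublist that is empty or ends with a copy of $\Pi_j$. We prove three facts by induction on $i$.

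1. *The polynomial of a run is bounded by $\Gamma$. It is bounded by $1$ if $\lambda>1/a_{j+1}$, or if the run is the whole list.*

   For $\lambda>1/a_{j+1}$, each $c_k$ is followed by $\Pi_j$, and $|1-c_k\lambda||P_j(\lambda)|\le4^J\theta\le1$ by fact 2. For $\lambda\le1/a_{j+1}$, all factors from $\Pi_j$ lie in $[0,1]$, and the cycle bounds apply.

2. *We have $0\le P_i(\lambda)\le e^{-16Ja_i\lambda}$ for $\lambda\le1/a_i$, and $|P_i(\lambda)|\le\theta$ for $\lambda>1/a_{i+1}$.*

   The first bound holds because all factors lie in $[0,1]$. It implies the second for $\lambda\le1/a_i$. For larger $\lambda$, fact 1 gives $|P_i|\le|P_{i-1}|\le\theta$. For negative indices, only the second bound is used, and it is vacuous.

3. *The polynomial of every suffix of $\Pi_i$ is bounded by $\Gamma$.*

   A suffix consists of a suffix of $\Pi_{i-1}$ or $\Pi_j$, followed by a run. If it starts in $\Pi_{i-1}$, or if $\lambda>1/a_{j+1}$, the run contributes at most $1$ and induction applies. Otherwise the factors from $\Pi_j$ lie in $[0,1]$, and the steps $c_k$ contribute at most $\Gamma$.

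**Stability under perturbations.** Put $\mathbf y_t:=H^{1/2}\mathbf g_t$ and $\mathbf e_t:=(H^{-1/2}H_tH^{-1/2}-I)\mathbf y_t$. Then $\mathbf g_{t+1}=\mathbf g_t-h_tH^{1/2}(\mathbf y_t+\mathbf e_t)$, and

$$\mathbf y_{t+1}=\mathbf y_t-h_tH(\mathbf y_t+\mathbf e_t),\qquad\|\mathbf e_t\|\le\|\mathbf y_t\|/\Lambda.\tag{12}$$

Let $|\mathbf y|_i:=\|(I+a_iH)^{-1}\mathbf y\|$ and $C_i:=2(1+1/J)^{\max\{i+1,0\}}\le6$. We claim that every solution of (12) along $\Pi_i$ satisfies

$$Y:=\sum_th_t\|\mathbf y_t\|\le X_ia_i|\mathbf y_0|_i,\qquad\|\mathbf y_{\rm end}\|\le C_i|\mathbf y_0|_i.\tag{13}$$

For $i<0$ this follows from $\|\mathbf y\|\le2|\mathbf y|_i$. For $i\ge0$ we use induction and normalize $|\mathbf y_0|_i=1$. Since $a_{i-1}|\mathbf y|_{i-1}\le a_i|\mathbf y|_i$, the initial $\Pi_{i-1}$ contributes at most $X_{i-1}a_i$ to $Y$.

Call $s$ a *checkpoint* if a triple or the final $\Pi_j$ starts at step $s$. Write $P_{[0,s)}$ and $P_{(t,s)}$ for the polynomials of the indicated steps. Then

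$$\mathbf y_s=P_{[0,s)}(H)\mathbf y_0-\sum_{t<s}h_tHP_{(t,s)}(H)\mathbf e_t.$$

At a checkpoint, facts 1 and 3 give $|P_{(t,s)}|\le\Gamma^2$. Moreover $(1+a_i\lambda)|P_{[0,s)}(\lambda)|\le2$. For $\lambda\le1/a_i$ this holds because all factors lie in $[0,1]$. For larger $\lambda$ it follows from $|P_{[0,s)}|\le\theta\Gamma$ and (11). At the last checkpoint the bound improves from $2$ to $1$, because there $P_{[0,s)}(\lambda)\le e^{-a_i\lambda}$ for $\lambda\le1/a_i$.

Suppose that the steps before $s$ contribute at most $X_ia_i$ to $Y$. Using $\|H(I+a_jH)^{-1}\|\le1/a_j$, $a_i/a_j=16K^2$ and (11), we get

$$|\mathbf y_s|_j\le2+\frac{16K^2\Gamma^2\Lambda_0}\Lambda\le2+\frac1J\le3.$$

At the last checkpoint, the bound is $1+1/J$.

Now apply the induction hypothesis to a triple $(\Pi_j,c_k,\Pi_j)$ starting at $s$:

- The first $\Pi_j$ contributes at most $3X_ja_j$ to $Y$ and ends with $\|\mathbf y\|\le18$.
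- The single step contributes at most $18c_k$ and ends with $|\mathbf y|_j\le18+36c_k/a_j$.
- The second $\Pi_j$ contributes at most $X_j(18a_j+36c_k)$.

Since $c_k\ge a_j$, the triple contributes at most $57(1+X_j)c_k$. The final $\Pi_j$ contributes at most $3X_ja_j$. All these bounds add up to at most

$$X_{i-1}a_i+\tfrac{57}2r(1+X_j)a_i+3X_ja_j\le X_ia_i.$$

The supposition therefore holds at each checkpoint in turn, which proves the first part of (13). The second part follows from $\|\mathbf y_{\rm end}\|\le C_j(1+1/J)\le C_i$.

**The three inequalities.** Consider $\Pi_i$ with $i\ge0$. Let $B$ be its length, $A_i\ge a_i$ its sum, and $a:=a_i$. Since $a\lambda/(1+a\lambda)^2\le\min\{1,a\lambda\}$, we have $|\mathbf y_0|_i\le N/\sqrt a$. Applying (13) with and without perturbations gives

$$Y\le\Lambda_0\sqrt a\,N,\qquad\|\mathbf y_B\|\le\frac{6N}{\sqrt a},\qquad\|P_i(H)\mathbf y_0\|\le\frac{6N}{\sqrt a}.$$

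We have $\mathbf g_B-P_i(H)\mathbf g_0=H^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta:=-\sum_th_tP_{(t,B)}(H)\mathbf e_t$. Fact 3 gives $\|\boldsymbol\zeta\|\le\Gamma Y/\Lambda$. Hence

$$\|\mathbf g_B\|^2-\|P_i(H)\mathbf g_0\|^2=\boldsymbol\zeta^\top\big(\mathbf y_B+P_i(H)\mathbf y_0\big)\le\frac{12\Gamma\Lambda_0}\Lambda N^2\le\frac{N^2}4.$$

Fact 2 implies $1-P_i(\lambda)^2\ge\frac34\min\{1,a\lambda\}$. This proves the first inequality.

On the eigenspaces of $H$ with $\lambda\le1/a$, the component of $\mathbf g_t-\mathbf g_0$ has norm at most $2Y/\sqrt a$. On the other eigenspaces, the components of $\mathbf g_t$ and $\mathbf g_0$ have norms at most $\sqrt a\|\mathbf y_t\|$ and $N$. Thus

$$\|\mathbf g_t-\mathbf g_0\|\le(2\Lambda_0+1)N+\sqrt a\,\|\mathbf y_t\|.$$

This gives $\|\mathbf g_B-\mathbf g_0\|\le(2\Lambda_0+7)N$ and $\sum_th_t\|\mathbf g_t-\mathbf g_0\|\le(3\Lambda_0+1)A_iN$, which are the other two inequalities.

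Finally, given $A$, take the least $i\ge0$ with $a_i\ge A$, and multiply $\Pi_i$ by $c:=A/A_i\le1$. Applying the above to $cH$ and $cH_t$ proves the lemma with $a:=ca_i\le A$. The length is at most $\Lambda_02^i\le\Lambda(1+\sqrt A)$. $\square$

## B. Omitted Proof for Lemma 4.2 in Section 4

Denote the iterates of the block by $\mathbf z_0=\mathbf w,\dots,\mathbf z_B=\mathbf w'$. Let $\mathbf g_t:=\mathbf g(\mathbf z_t)$ and $\omega:=e^{-4J}\ge(1+A)\mu$.

**The iterates stay in the tube.** Suppose $\mathbf z_0,\dots,\mathbf z_t\in\mathcal T$. For $s<t$, let $E_s$ be the average of $-D\mathbf g$ over the segment $[\mathbf z_s,\mathbf z_{s+1}]$, which lies in the convex set $\mathcal T$. Then $\mathbf g_{s+1}=(I-h_sE_s)\mathbf g_s$. Define

$$\tilde{\mathbf g}_s:=\frac{\mathbf g_s}{\prod_{k<s}(1+h_k\mu)},\qquad H_s:=\frac{E_s+\mu I}{1+h_s\mu}.$$

Then $\tilde{\mathbf g}_{s+1}=(I-h_sH_s)\tilde{\mathbf g}_s$ for $s<t$, and $\|\tilde{\mathbf g}_s-\mathbf g_s\|\le A\mu$ for $s\le t$. By condition B,

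$$\|H^{-1/2}H_sH^{-1/2}-I\|\le\frac1{2\Lambda}+A\mu\le\frac1\Lambda.$$

Continue the linear recursion with $H_s:=H$ for $s\ge t$, and apply Lemma 4.1. The triangle inequality gives $N\le\|\mathbf g_0-\mathbf d\|+\sqrt{A\,\mathbf d^\top H\mathbf d}$. So for $t<B$, condition C yields

$$\Big\|\mathbf z_{t+1}-\mathbf w-\sum_{s\le t}h_s\mathbf d\Big\|\le A\omega+\Lambda AN+A\|\mathbf g_0-\mathbf d\|\le e^{-3J}+\frac{4(\Lambda+1)}{\Lambda^3}\le\varrho.$$

By induction all iterates lie in $\mathcal T$, and Lemma 4.1 applies to the whole sequence $\tilde{\mathbf g}_s$.

**The change in the potential.** Abbreviate $\mathbf G:=\mathbf G(\mathbf w)$ and $\mathbf G':=\mathbf G(\mathbf w')$. Let $\mathbf r:=\mathbf w'-\mathbf w-A\mathbf G'$ and $x:=S(N+2\omega)$.

By condition A, $\|\mathbf G-\mathbf g_0\|\le\omega$ and $\|\mathbf G'-\tilde{\mathbf g}_B\|\le\omega$. Since $\mathbf r=\sum_sh_s(\mathbf g_s-\mathbf G')$, Lemma 4.1 gives

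$$S\|\mathbf G'-\mathbf G\|\le\Lambda x,\qquad\|\mathbf r\|\le2\Lambda\beta x,$$

$$S^2\big(\|\mathbf G'\|^2-\|\mathbf G\|^2\big)\le S^2\Big(-\frac{N^2}2+5\omega\Big)\le-\frac{x^2}4+7S^2\omega.$$

Convexity gives $F(\mathbf w')-F(\mathbf z)\le-\mathbf G'^\top(\mathbf w'-\mathbf z)$. Use this for $\mathbf z=\mathbf u$ with weight $2A$ and for $\mathbf z=\mathbf w$ with weight $2S$. Substituting $\mathbf w'-\mathbf w=A\mathbf G'+\mathbf r$, we obtain

$$Q(\mathbf w',S+A)-Q(\mathbf w,S)\le2\mathbf r^\top(\mathbf w-\mathbf u-S\mathbf G')+\|\mathbf r\|^2+S^2\big(\|\mathbf G'\|^2-\|\mathbf G\|^2\big).$$

With $W:=\|\mathbf w-\mathbf u-S\mathbf G\|$, the right side is at most

$$4\Lambda\beta Wx+8\Lambda^2\beta x^2-\frac{x^2}4+7S^2\omega\le4\Lambda\beta Wx-\frac{x^2}8+e^{-J}\le32\Lambda^2\beta^2W^2+e^{-J}.\qquad\square$$
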